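# A Short Proof of the $\chi^2$ Bound on the Contraction Rate of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** George, Zheng, and Bansal showed that, for many $f$-divergences and finite Markov chains, the asymptotic contraction rate is at most the input-dependent $\chi^2$ contraction coefficient, with equality for reversible chains. We give a short proof that uses one scalar quotient, the data processing inequality, and the spectral radius formula. It needs no Pinsker inequality, integral representation, or convergence theorem. We assume only that the convex function $f$ is twice differentiable at unity with $f''(1)>0$, and that either the stationary distribution has full support or $f'(\infty)=+\infty$. The proof also identifies the rate exactly: it is the squared second largest eigenvalue modulus of the chain on the support of the stationary distribution. Under the corresponding assumptions, the argument extends to all monotone quantum $f$-divergences in finite dimensions.

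## I. Introduction

Passing two distributions through the same channel cannot make them easier to tell apart. A contraction coefficient measures how much of their distinguishability can survive. When a channel $W$ is iterated and one of the distributions is a stationary distribution $\pi$, the coefficients $\eta_f(W^n,\pi)$ describe how quickly the chain forgets its input, as measured by an $f$-divergence. They are generally hard to compute. An exception is the $\chi^2$ coefficient, which is a squared singular value.

The main theorem of George, Zheng, and Bansal [1, Theorem 50] states that, under conditions on $f$ and $W$ recalled in Corollary 6,

$$\lim_{n\to\infty}\eta_f(W^n,\pi)^{1/n}\le \eta_{\chi^2}(W,\pi),\tag{1}$$

with equality when $W$ is reversible. Their proof develops general divergence inequalities and then shows, in three separate cases, that the chain converges. This suggests two questions:

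1. How much does one need to know about $f$ to prove (1)?
2. Does one need to know that the chain converges?

For the first, it is enough that one continuous function is positive. For the second, the answer is no. If the $\chi^2$ coefficient of a channel is small, every output is close to $\pi$, where the $f$-divergence is comparable to the $\chi^2$-divergence. If it is not small, data processing already bounds $\eta_f$ by a constant multiple of it. In both cases the constant is independent of the channel, so it disappears when we apply the bound to $W^n$ and take $n$th roots.

**Summary of Results.** All alphabets and dimensions are finite, and $f$ is convex and twice differentiable at unity with $f(1)=0$ and $f''(1)>0$.

1. In Section III we compare $D_f$ with $\chi^2$ term by term (Lemma 4).
2. In Section IV we assume that $\pi$ has full support or $f'(\infty)=+\infty$. We show that $\eta_f$ and $\eta_{\chi^2}$ agree up to constant factors, uniformly over channels fixing $\pi$, and we compute the limit in (1) (Theorem 5). This contains [1, Theorem 50] in full. The proofs of Lemma 4 and Theorem 5 are the entire argument.
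3. In Section V we prove the same rate formula for monotone quantum $f$-divergences when the fixed state has full rank or $f'(\infty)=+\infty$ (Theorem 11). This contains [1, Theorem 72] and [2, Theorem 1].

### A. Relation to Previous Work

1. *Contraction Rates:* Makur and Zheng [3] determined the rate for the KL divergence and irreducible, aperiodic, reversible chains. Nishiyama and Sason [4] treated two further families of divergences for reversible chains. The bound (1) for a large class of $f$ is due to [1]. The most direct earlier proof we know is that of Tan, Tomamichel, and George [2], which covers primitive quantum channels and functions $f$ that satisfy a Pinsker inequality and are three times continuously differentiable near unity. We share with [1], [2] the plan of bounding the input divergence from below and the output divergence from above by quadratic quantities. Table I shows what we remove from it.

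2. *Divergence Inequalities:* Comparing two $f$-divergences through the quotient of their generating functions is the functional domination method of Sason and Verdú [5]. Sason [6] used the supremum of the quotient $\varphi$ below to bound $\eta_f$ by $\eta_{\chi^2}$ for a subclass of functions with $f(0)<\infty$. Other linear bounds for restricted classes appear in [1], [3], [7]. The step we add is the dichotomy described above, which makes conditions at $0$ and ergodicity assumptions unnecessary. Our lower bound on $\eta_f$ is a crude form of the perturbation argument of [7], [8]. The description of $\eta_{\chi^2}$ as a squared operator norm is classical; see [3] and, for its use in mixing, [9].

3. *Quantum $f$-Divergences:* Quantum versions of (1) were proved for Petz divergences in [1], for Hirche–Tomamichel divergences in [10], and for general monotone divergences in [2]. Our Lemma 10 combines the standard measurement proof of the quantum Pinsker inequality with a two-letter instance of Matsumoto's reverse test [11]. See [12] for the general transfer of classical inequalities to the quantum setting.

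| Step | In [1] | In [2] | Here |
|---|---|---|---|
| Lower bound on the input | Pinsker inequality for $f$, then a reverse Pinsker inequality for $\chi^2$ | Assumed Pinsker inequality, then norm comparison | Minimum of $\varphi$ |
| Upper bound on the output | Integral representation and a supremum of $f''$ | Reverse Pinsker inequality of [12], then third-order expansion | Maximum of $\varphi$ |
| Convergence of the chain | Three separate arguments | Uniform convergence via Doeblin coefficients | Not needed |
| Matching lower bound | Results of [3], [8] | Local $\chi^2$ behavior and an eigenvalue formula | One test vector |

*Table I: Ingredients of the three proofs. We do not optimize constants, and we do not recover the Pinsker inequalities of [1].*

## II. Notation and Background

Let $\mathcal P(\mathcal X)$ be the set of distributions on a finite alphabet $\mathcal X$. A channel is a column-stochastic matrix $W$ with entries $W(y|x)$, acting by $p\mapsto Wp$. We write $p\ll q$ when $\operatorname{supp}p\subseteq\operatorname{supp}q$.

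**Definition 1.** For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, the $f$-divergence is

$$D_f(p\|q)=\sum_x q(x)\,f\!\left(\frac{p(x)}{q(x)}\right).$$

Here $f(0)=f(0^+)$, $0f(0/0)=0$, and $0f(s/0)=sf'(\infty)$ for $s>0$, where $f'(\infty)=\lim_{t\to\infty}f(t)/t$. The choice $f(t)=(t-1)^2$ gives $\chi^2(p\|q)$.

**Definition 2.** The input-dependent contraction coefficient is

$$\eta_f(W,q)=\sup_{p:\ 0<D_f(p\|q)<\infty}\frac{D_f(Wp\|Wq)}{D_f(p\|q)},$$

with $\sup\emptyset=0$. A channel is *reversible* with respect to $\pi$ if $W(y|x)\pi(x)=W(x|y)\pi(y)$ for all $x,y$.

The classical proof relies on the following textbook facts [13, Ch. 7], [14, Sec. 5.6].

**Fact 3.**

1. (*Data processing*) $D_f(Wp\|Wq)\le D_f(p\|q)$. In particular, $\eta_f\le1$.
2. (*Affine invariance*) Adding a multiple of $t-1$ to $f$ does not change $D_f$.
3. (*Spectral radius formula*) Let $T$ be a linear operator on a finite-dimensional normed space, and let $\lambda$ be the largest modulus of its complex eigenvalues. Then $\lim_n\|T^n\|^{1/n}=\lambda\le\|T\|$. If the norm comes from an inner product for which $T$ is self-adjoint, then $\lambda=\|T\|$.

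From now on, $f$ is as in Definition 1 and is twice differentiable at unity with $f''(1)>0$. By Item 2 we may take $f'(1)=0$; this does not affect whether $f'(\infty)$ is finite.

We fix $\pi\in\mathcal P(\mathcal X)$ and let $m$ be its smallest nonzero entry. If $\pi$ is a point mass, the suprema in Theorem 5 are empty and its claims read $0=0$, with $\lambda=0$. We therefore assume that $\pi$ is not a point mass, so $m\le 1/2$.

## III. Divergence Inequalities from a Single Quotient

Define $\varphi(t)=f(t)/(t-1)^2$ for $t\ne1$ and $\varphi(1)=f''(1)/2$, and set

$$a=\min_{0\le t\le 1/m}\varphi(t),\qquad b=\max_{1/2\le t\le 3/2}\varphi(t).\tag{2}$$

These constants depend only on $f$ and $m$.

**Lemma 4.** We have $0<a\le b<\infty$, and every distribution $p\ll\pi$ satisfies

$$D_f(p\|\pi)\ge a\,\chi^2(p\|\pi),\tag{3}$$

$$D_f(p\|\pi)\le b\,\chi^2(p\|\pi)\quad\text{whenever }\chi^2(p\|\pi)\le m/4.\tag{4}$$

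*Proof.* By Taylor's theorem, $\varphi$ is continuous at $1$, so $f(t)>0$ for $t\neq1$ near $1$. Since $f$ is convex and $f(1)=0$, it follows that $f>0$ on $[0,\infty)\setminus\{1\}$, where $f(0)=+\infty$ is allowed. Thus $\varphi$ is a continuous map from $[0,\infty)$ to $(0,+\infty]$ that is finite away from $0$. Compactness gives $0<a\le\varphi(1)\le b<\infty$.

For $x\in\operatorname{supp}\pi$, the ratio $t_x=p(x)/\pi(x)$ lies in $[0,1/m]$ and satisfies $m(t_x-1)^2\le\chi^2(p\|\pi)$. In the setting of (4) it therefore lies in $[1/2,3/2]$. Both bounds follow from $D_f(p\|\pi)=\sum_x\varphi(t_x)\,\pi(x)(t_x-1)^2$. ∎

## IV. Input-Dependent Contraction and Markov Chains

### A. Linear Bounds and the Contraction Rate

Suppose $W\pi=\pi$. A distribution $p\ll\pi$ satisfies $p\le\pi/m$, hence $Wp\le\pi/m$ and $Wp\ll\pi$. So $W$ restricts to a chain on $\operatorname{supp}\pi$. Let $\lambda$ be the largest modulus among the eigenvalues of this restriction after one copy of the eigenvalue $1$ is removed.

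**Theorem 5.** Let $f$ be convex and twice differentiable at unity, with $f(1)=0$ and $f''(1)>0$. Suppose that $\pi$ has full support or $f'(\infty)=+\infty$. Then every channel $W$ with $W\pi=\pi$ satisfies

$$\frac ab\,\eta_{\chi^2}(W,\pi)\le\eta_f(W,\pi)\le\max\left\{\frac ba,\frac4{m^2}\right\}\eta_{\chi^2}(W,\pi).\tag{5}$$

Moreover,

$$\lim_{n\to\infty}\eta_f(W^n,\pi)^{1/n}=\lambda^2\le\eta_{\chi^2}(W,\pi),\tag{6}$$

with equality if $W$ is reversible with respect to $\pi$.

*Proof.* By the support assumption, only distributions $p\ll\pi$ enter either contraction coefficient. Let $V$ be the space of real vectors on $\operatorname{supp}\pi$ whose entries sum to zero, with inner product $\langle g,h\rangle=\sum_x g(x)h(x)/\pi(x)$. Let $T$ be the restriction of $W$ to $V$. Since $\mathbb R^{\operatorname{supp}\pi}=\mathbb R\pi\oplus V$, the spectral radius of $T$ is $\lambda$. We have $\chi^2(p\|\pi)=\|p-\pi\|^2$, and every $h\in V$ is a multiple of some $p-\pi$. Hence

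$$\eta:=\eta_{\chi^2}(W,\pi)=\|T\|^2.$$

*Upper bound.* If $\eta>m^2/4$, data processing gives $\eta_f(W,\pi)\le1\le4\eta/m^2$. Otherwise, every $p\ll\pi$ has $\chi^2(Wp\|\pi)\le\eta\,\chi^2(p\|\pi)\le\eta/m\le m/4$. By (4) and then (3),

$$D_f(Wp\|\pi)\le b\,\eta\,\chi^2(p\|\pi)\le\frac ba\,\eta\,D_f(p\|\pi).$$

*Lower bound.* Choose $h\in V$ with $\|Th\|^2=\eta\|h\|^2$ and $\|h\|^2=m/4$. Then $|h(x)|\le\pi(x)/2$, so $p=\pi+h$ is a distribution. Lemma 4 gives $0<D_f(p\|\pi)\le b\|h\|^2$ and $D_f(Wp\|\pi)\ge a\eta\|h\|^2$. This completes (5).

*Rate.* Applying (5) to $W^n$ places $\eta_f(W^n,\pi)$ between two fixed positive multiples of $\|T^n\|^2$. The spectral radius formula now gives (6). If $W$ is reversible, then $W(y|x)/\pi(y)$ is symmetric in $x,y\in\operatorname{supp}\pi$. So $T$ is self-adjoint and $\lambda^2=\|T\|^2=\eta$. ∎

### B. The Theorem of George, Zheng, and Bansal

We state their result with all of its original hypotheses. The proof does not use the Pinsker constant $L_f$ or the notions of scrambling and indecomposability, so we refer to [1] for their definitions.

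**Corollary 6** ([1, Theorem 50]). Let $f$ be convex and twice continuously differentiable, with $f(1)=0$, $f''(1)>0$, and $0<L_f<\infty$. Let $W$ have a unique stationary distribution $\pi$. Assume that $|f''(0)|<\infty$, or that there is $n_0$ with $W^np>0$ for all $p$ and all $n\ge n_0$. Assume also one of the following:

1. $W$ is irreducible and aperiodic;
2. $W$ is scrambling, and $\pi$ has full support or $f'(\infty)=+\infty$;
3. $W$ is indecomposable and $\pi$ has full support.

Then (1) holds, with equality if $W$ is reversible.

*Proof.* An irreducible chain has $\pi>0$, because $\pi(y)\ge W^t(y|x)\pi(x)$ for all $t,x,y$. So in each case $\pi$ has full support or $f'(\infty)=+\infty$, and Theorem 5 applies. ∎

Individual trajectories are also covered. For every $p\ll\pi$, even one with $D_f(p\|\pi)=\infty$, inequality (4) gives $D_f(W^np\|\pi)\le(b/m)\,\eta_{\chi^2}(W,\pi)^n$ as soon as $\eta_{\chi^2}(W,\pi)^n\le m^2/4$.

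The next two examples show that the inequality in (6) can be strict and that the support assumption cannot be dropped.

**Example 7** (Strict Inequality). On $\{0,1\}^2$, let $W$ send $(u,v)$ to $(v,w)$, where $w$ is a fresh uniform bit. The chain is irreducible and aperiodic with uniform $\pi$. Since $W^2p=\pi$ for every $p$, the rate is $0$. However, $T$ preserves the norm of $h(u,v)=(-1)^v$, so $\eta_{\chi^2}(W,\pi)=1$.

**Example 8** (Transient Mass). Let $f'(\infty)<\infty$ and $\pi=(\tfrac12,\tfrac12,0)$. From states $1$ and $2$, resample from $\pi$. From state $3$, stay with probability $\tfrac12$ and otherwise resample from $\pi$. Then $\eta_{\chi^2}(W,\pi)=0$. For $p=(\tfrac14,\tfrac14,\tfrac12)$ we have $0<D_f(p\|\pi)<\infty$ and $D_f(W^np\|\pi)\ge2^{-n-1}f'(\infty)$. Our normalization of $f$ makes $f'(\infty)>0$, so $\liminf_n\eta_f(W^n,\pi)^{1/n}\ge\tfrac12$.

## V. Extension to Quantum $f$-Divergences

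The proof of Theorem 5 needs a quadratic lower bound everywhere and a quadratic upper bound near $\pi$. For quantum states, we obtain both by comparison with a coin. Nothing in this section is needed for Corollary 6.

### A. Background: Quantum Divergences

States are density operators on finite-dimensional Hilbert spaces, and channels are completely positive, trace-preserving maps. We use the general notion of divergence from [1].

**Definition 9.** A *quantum $f$-divergence* $\mathbb D_f$ assigns a value in $[0,\infty]$ to pairs of states, does not increase under channels, and equals $D_f$ on states that are diagonal in a common basis. Its contraction coefficient $\eta_f(\mathcal E,\pi)$ is given by Definition 2 with states in place of distributions.

The Petz $f$-divergence is an example whenever $f$ is operator convex [15].

Fix a state $\pi$ with support projector $\Pi$ and smallest nonzero eigenvalue $m$. As before, we set aside the trivial case in which $\pi$ is pure. Then $m\le1/2$, and we define $a,b$ by (2).

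Let $V$ be the real space of traceless Hermitian operators supported on $\operatorname{supp}\pi$, with norm $\|H\|=\tfrac12\|H\|_1$. The positive and negative parts of $H\in V$ both have trace $\|H\|$. Hence $\pm H\le\|H\|\,\Pi$, and so

$$\pi+H\text{ is a state whenever }H\in V\text{ and }\|H\|\le m.\tag{7}$$

If $\mathcal E(\pi)=\pi$ and $\rho\ll\pi$, then $\rho\le\pi/m$ gives $\mathcal E(\rho)\le\pi/m$. Thus $\mathcal E$ restricts to an operator $T$ on $V$.

### B. Extension of the Rate Formula

**Lemma 10.** Let $\rho\ll\pi$ be a state and $\tau=\|\rho-\pi\|$. Then $\mathbb D_f(\rho\|\pi)\ge a\tau^2$. If $\tau\le m/2$, then also $\mathbb D_f(\rho\|\pi)\le(b/m^2)\tau^2$.

*Proof.* We may assume that $H=\rho-\pi$ is nonzero. For $s\in(0,1]$, the coin $c_s=\big(\frac{1+s}2,\frac{1-s}2\big)$ and the fair coin $c_0$ satisfy

$$D_f(c_s\|c_0)=\frac{\varphi(1+s)+\varphi(1-s)}2\,s^2.$$

This is at least $as^2$, and it is at most $bs^2$ when $s\le1/2$.

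Let $P$ project onto the positive eigenspace of $H$, and put $A=P-\operatorname{Tr}[P\pi]\,I$. Then $-I\le A\le I$, $\operatorname{Tr}[A\pi]=0$, and $\operatorname{Tr}[A\rho]=\operatorname{Tr}[PH]=\tau$. The measurement $\{(I\pm A)/2\}$ therefore sends $(\rho,\pi)$ to $(c_\tau,c_0)$. Data processing gives the lower bound.

By (7), the operators $\pi\pm(m/\tau)H$ are states. Consider the channel that reads a coin and prepares the state with the corresponding sign. For $\tau\le m/2$, it sends $(c_{\tau/m},c_0)$ to $(\rho,\pi)$. Data processing gives the upper bound. ∎

**Theorem 11.** Let $f$ be convex and twice differentiable at unity, with $f(1)=0$ and $f''(1)>0$, and let $\mathbb D_f$ be a quantum $f$-divergence. Suppose that $\pi$ has full rank or $f'(\infty)=+\infty$. Let $\mathcal E$ be a channel with $\mathcal E(\pi)=\pi$, and let $\lambda$ be the spectral radius of its restriction $T$ to $V$. Then

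$$\lim_{n\to\infty}\eta_f(\mathcal E^n,\pi)^{1/n}=\lambda^2.$$

Moreover, take any inner product on $V$ with norm $\|\cdot\|_*$. Set $\chi_*^2(\rho\|\pi)=\|\rho-\pi\|_*^2$ for $\rho\ll\pi$, and $\chi_*^2(\rho\|\pi)=+\infty$ otherwise. Then $\lambda^2\le\eta_{\chi_*^2}(\mathcal E,\pi)$, with equality if $T$ is self-adjoint for this inner product.

*Proof.* If $\rho\not\ll\pi$, then $\pi$ is singular, so $f'(\infty)=+\infty$. Measuring $\{\Pi,I-\Pi\}$ then shows that $\mathbb D_f(\rho\|\pi)=\infty$. Hence only states $\rho\ll\pi$ enter the coefficient. We claim that

$$\frac{am^2}{b}\,\|T\|^2\le\eta_f(\mathcal E,\pi)\le\frac{\max\{b/a,4\}}{m^2}\,\|T\|^2.\tag{8}$$

If $\|T\|>m/2$, the upper bound follows from $\eta_f\le1$. Otherwise $\|\mathcal E(\rho)-\pi\|\le m/2$ for every $\rho\ll\pi$, since $\|\rho-\pi\|\le1$. Lemma 10 then gives

$$\mathbb D_f(\mathcal E(\rho)\|\pi)\le\frac b{m^2}\|T\|^2\|\rho-\pi\|^2\le\frac b{am^2}\|T\|^2\,\mathbb D_f(\rho\|\pi).$$

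For the lower bound, choose $H\in V$ with $\|TH\|=\|T\|\,\|H\|$ and $\|H\|=m/2$. By (7), $\rho=\pi+H$ is a state. Lemma 10 gives $0<\mathbb D_f(\rho\|\pi)\le(b/m^2)\|H\|^2$ and $\mathbb D_f(\mathcal E(\rho)\|\pi)\ge a\|T\|^2\|H\|^2$. This proves (8).

Applying (8) to $\mathcal E^n$ and using the spectral radius formula gives the limit. Finally, every element of $V$ is a multiple of some $\rho-\pi$ by (7), so $\eta_{\chi_*^2}(\mathcal E,\pi)=\|T\|_*^2$. The remaining claims are Item 3 of Fact 3. ∎

The Petz $\chi^2$-divergence corresponds to $\|H\|_*^2=\operatorname{Tr}[\pi^{-1}H^2]$, with the inverse taken on the support. With this choice, Theorem 11 gives [1, Theorem 72] without its mixing assumptions or its condition on $f''(0)$. The bound is attained by $\mathcal E(\rho)=s\rho+(1-s)\pi$ for $0\le s<1$, where $T$ is $s$ times the identity.

For full-rank $\pi$, each quantum $\chi_g^2$-divergence of Temme et al. [16] also comes from an inner product on $V$, and the associated $g$-detailed balance condition makes $T$ self-adjoint. The Pinsker inequality assumed in [2], applied to $(c_s,c_0)$ as $s\to0$, forces $f''(1)>0$. Theorem 11 therefore gives [2, Theorem 1] as well. It does so without primitivity or a third derivative, and the equality case no longer requires $\mathbb D_f$ to agree locally with $\chi_g^2$.
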